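# The $G^k$-Norm of Gaussian White Noise in Dimension $2k\ge4$: The Exact Threshold for Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a criterion of Pöschl and Scherzer, $L^2$-$TV^k$ regularization on $\mathbb R^n$ returns zero exactly when the regularization parameter is at least the $G^k$-norm of the data. We find the asymptotics of this norm, including the leading constant, for independent Gaussian pixel noise on the unit cube in the critical dimension $n=2k$, for every $k\ge2$. With pixel size $h$ and unit variance, the norm is asymptotic to $\kappa h^k\sqrt{c_n\log(1/h)}$. Here $c_n$ is explicit, and $\kappa$ is determined by a curvature flow of norms subject to a Sobolev inequality. For the isotropic penalty, $1<\kappa^2\le(n-2)/(n-3)$. We also show that every linear substitute for the primitive, which gives the $G^k$-norm in one dimension, overestimates the expected norm of this noise by a factor of order at least $\sqrt{\log(1/h)}$.

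*Key words and phrases.* $G$-norm, higher order total variation, white noise, duality.

## 1. Introduction

We ask how small $\alpha$ can be if the minimizer of

$$\mathcal F(u):=\frac12\int_{\mathbb R^n}(u-u^\delta)^2+\alpha\int_{\mathbb R^n}N(D^ku)$$

is to vanish for data that consist of noise alone. In this functional,

1. $N$ is a norm on symmetric $k$-tensors, the Euclidean norm giving the penalty $|D^ku|$, and
2. $u^\delta=\sigma\sum_Qg_Q\chi_Q$, where $Q$ runs over the pixels of side $h$ in the unit cube and the $g_Q$ are independent standard Gaussians.

Pöschl & Scherzer [PoeSch06], extending Y. Meyer [Mey01], showed that the least such $\alpha$ is a dual norm $\|u^\delta\|_{G^k}$. On an interval they evaluate the corresponding norm as the maximum modulus of a $k$-fold primitive. They give no such formula in several variables.

The dimension $n=2k$ is critical. There the dilation $u\mapsto\lambda^ku(\lambda\,\cdot)$ preserves both the penalty and the $L^2$-norm, so all scales of the noise contribute equally. For $n=2k\ge4$ we prove that, in probability,

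$$\frac{\|u^\delta\|_{G^k}}{\sigma h^k\sqrt{c_n\log(1/h)}}\longrightarrow\kappa(N)\qquad(h\to0),$$

and we characterize $\kappa(N)$ by a deterministic problem. Complete removal of the noise therefore fails below this threshold and succeeds above it.

The closest earlier work treats $k=1$, $n=2$. There the logarithm has the exponent $3/4$, a result that goes back to Leighton & Shor [LeiSho89] (see Ding & Wirth [DinWir23]). Otto, Palmieri & Wagner [OttPalWag25] proved that a leading constant exists in a linearized model. Cheng, Otto & Palmieri [CheOttPal26] did so for the planar isoperimetric ratio with a polygonal cutoff. These arguments work with curves in the plane. For higher order penalties on lattices, Sadhanala, Wang, Hu & Tibshirani [SadWanHuTib21] found the transition at $n=2k$, with estimation rates that are sharp up to logarithms. We know of no earlier result on the leading constant for any $k\ge2$.

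Section 2 defines $\kappa$ and states the theorem. Sections 3 and 4 prove the upper and the lower bound. Section 5 estimates $\kappa$, returns to the minimizers of $\mathcal F$, and treats linear primitives. Appendix A collects facts on Gaussian fields.

**Prerequisites.** Throughout, $k\ge2$, $n=2k$, $\Omega=(0,1)^n$, $1/h\in\mathbb N$ and $T=\log(1/h)$. The space $V$ of symmetric $k$-tensors carries the Euclidean norm $|\cdot|$ of $\mathbb R^{n^k}$, and $A[X]:=AX\cdot X$. The unit sphere $\mathbb S\subset\mathbb R^n$ has area $|\mathbb S|$ and uniform probability measure $d\theta$. We put
$$c_n:=(2\pi)^{-n}|\mathbb S|.$$
For a frequency $\omega$ we write $\theta=\omega/|\omega|$ and $\theta^k=\theta^{\otimes k}$. The Fourier transform is $\hat f(\omega)=\int fe^{-i\omega\cdot x}dx$. Constants $c,C>0$ never depend on $T$, which is assumed large.

## 2. The $G^k$-Norm of White Noise

We use the norm called $G_0^k$ in [PoeSch06, Definition 2.4], written in dual form and for a general $N$.

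**Definition 2.1.** *For $D=\mathbb R^n$ or $D=\Omega$ let*
$$\|f\|_{G^k(D)}:=\sup\Big\{\int fu:\ u\in C_c^\infty(D),\ \int N(\nabla^ku)\le1\Big\}.$$
*Let $W$ be white noise on $\mathbb R^n$. Its orthogonal projection onto the pixel functions on $\Omega$ is $\xi_h=h^{-k}\sum_Qg_Q\chi_Q$.*

For a positive semidefinite $A$ on $V$ put
$$\mathcal I(A):=\frac12\int_{\mathbb S}\frac{d\theta}{A[\theta^k]}.$$

**Definition 2.2.** *Let $(H_t)_{0\le t\le1}$ be norms on $V$, smooth on $[0,1]\times(V\setminus\{0\})$, with $D^2H_t(e)$ positive definite on $e^\perp$ for all $|e|=1$. We call $H$ a* barrier *if, for all $t$,*
$$\partial_tH_t(e)\ge\mathcal I\big(D^2H_t(e)\big)\qquad\text{for }|e|=1,\tag{2.1}$$
$$\int H_t(\nabla^kv)\ge\sqrt{2nt/c_n}\,\|v\|_2\qquad\text{for }v\in C_c^\infty(\mathbb R^n).\tag{2.2}$$
*We set $\kappa(N):=\inf\{a:\ H_1\le aN\text{ for some barrier }H\}$.*

One can think of $H_t$ as the effective penalty at scale $h^t$. Equality in (2.1) is a curvature flow for its dual unit ball. Condition (2.2) accounts for the largest value of the noise among the $h^{-nt}$ cells of that scale.

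**Theorem 2.3.** *Let $n=2k\ge4$, let $N$ be any norm on $V$, and let $D=\mathbb R^n$ or $D=\Omega$. Then $0<\kappa(N)<\infty$, and*
$$\frac{\|\xi_h\|_{G^k(D)}}{\sqrt{c_n\log(1/h)}}\longrightarrow\kappa(N)\qquad\text{in }L^2(\mathbb P)\text{ as }h\to0.$$

We begin with two estimates. Let $d_e(\theta):=1-(e\cdot\theta^k)^2$.

**Lemma 2.4.** *For every unit $e\in V$,*
$$\int d_e^{-1}\,d\theta\le\frac{n-2}{n-3},\qquad\int d_e^{-5/4}\,d\theta\le C.$$

*Proof.* Consider the map $X\mapsto X\cdot\theta^{\otimes km}$ from $km$-tensors to $L^2(d\theta)$. Its product with its adjoint has kernel $(\theta\cdot\theta')^{km}$. Schur's test, applied with $X=e^{\otimes m}$, gives
$$\int(e\cdot\theta^k)^{2m}d\theta\le\int|\theta_1|^{km}d\theta\le\int\theta_1^{2m}d\theta.$$
By the binomial series, $\int d_e^{-s}d\theta\le\int(1-\theta_1^2)^{-s}d\theta$ for $s>0$. The right side is finite for $s<(n-1)/2$ and equals $(n-2)/(n-3)$ for $s=1$. □

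**Lemma 2.5.** *For $v\in C_c^\infty(\mathbb R^n)$,*
$$\|v\|_2\le\sqrt{\frac{c_n}{2(n-1)}}\int|\nabla^kv|.$$

*Proof.* Let $\|f\|_*^2=(2\pi)^{-n}\int|\hat f|^2|\omega|^{2-n}d\omega$. This is a positive multiple of $\iint f(x)\cdot f(y)|x-y|^{-2}dx\,dy$. Hence $\|v\|_2=\|\nabla^{k-1}v\|_*\le\|f\|_*$ for $f=|\nabla^{k-1}v|$.

Let $B$ be the unit ball. The Riesz rearrangement inequality, the isoperimetric inequality and the coarea formula give
$$\|f\|_*\le\int_0^\infty\|\chi_{\{f>s\}}\|_*\,ds\le\frac{\|\chi_B\|_*}{|\mathbb S|}\int|\nabla f|\le\frac{\|\chi_B\|_*}{|\mathbb S|}\int|\nabla^kv|.$$
In terms of Bessel functions, $\|\chi_B\|_*^2=|\mathbb S|\int_0^\infty\mathrm J_k(r)^2r^{1-n}dr$. The recurrence relations give
$$\big(r^{2-n}(\mathrm J_{k-1}^2+\mathrm J_k^2)\big)'=-2(n-1)r^{1-n}\mathrm J_k^2.$$
The differentiated function vanishes at infinity. At $r=0$ it equals $(2^{k-1}(k-1)!)^{-2}=c_n|\mathbb S|$. Thus $\|\chi_B\|_*^2=c_n|\mathbb S|^2/(2(n-1))$. □

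**Example 2.6.** For $\lambda=(n-2)/(n-3)$ and $\varepsilon>0$, the norms $H_t(X)=\sqrt{\lambda(t+\varepsilon)}\,|X|$ form a barrier. Condition (2.1) reads $\lambda\ge\int d_e^{-1}d\theta$. Condition (2.2) follows from Lemma 2.5, since $\lambda\ge n/(n-1)$. Hence $\kappa(N)<\infty$. Positivity is shown in Example 5.1.

**Remark 2.7.** By Lemma 2.5 and (A1) of the appendix, $\|\xi_h\|_{G^k(D)}$ has bounded variance. It is therefore enough to bound its expectation, from above for $D=\mathbb R^n$ and from below for $D=\Omega$.

We also use a standard cutoff. Given a ball $B$ and a smooth $v$, there is $v_B\in C_c^\infty(2B)$ such that $v-v_B$ is a polynomial of degree less than $k$ on $B$, and
$$\int_{2B\setminus B}|\nabla^kv_B|\le C\int_{2B\setminus B}|\nabla^kv|.\tag{2.3}$$
To construct it, subtract the polynomial supplied by the Poincaré inequality on the connected annulus and multiply by a cutoff function.

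## 3. The Upper Bound

We pass from fine to coarse scales, one frequency band at a time. Coarse graining of this general kind is also used in [OttPalWag25, CheOttPal26]. Typical noise in a band will be handled by an explicit dual field, and exceptional noise by (2.2).

Fix a barrier and multiply it by a number slightly larger than one. By compactness and Lemma 2.5, the resulting $H$ satisfies, for some $\eta>0$,
$$\partial_tH_t(e)\ge\mathcal I(D^2H_t(e))+\eta,\tag{3.1}$$
$$\sqrt{(2nt+\eta)/c_n}\,\|v\|_2\le\int\big(H_t(\nabla^kv)-\eta|\nabla^kv|\big).\tag{3.2}$$
Fix an integer $M\ge1$ and put
$$\ell=\log^6T,\quad L=M\ell,\quad R=e^{\ell/2},\quad J=\Big\lceil\frac T{L+\ell}\Big\rceil+1,\quad\Delta=\frac1J.$$
Then $L/T\le\Delta\le CL/T$, and $R$ exceeds every fixed power of $T$. Constants may depend on $H$ and $M$. They are uniform in $t\in[0,1-\Delta]$ and in the unit tensor $e$.

**Lemma 3.1.** *Let $p=\nabla H_t(e)$ and $A=D^2H_t(e)$, and let $A^{-1}$ be the inverse on $e^\perp$. Suppose that $Z\perp e$, $s\in\mathbb R$, $\varepsilon^2:=|Z|^2+|s|+\Delta\le c$, and*
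$$s+\tfrac12A^{-1}[Z]\le\Delta\,\partial_tH_t(e)-C\varepsilon^3.$$
*Then $(p+Z+se)\cdot X\le H_{t+\Delta}(X)$ for all $X\in V$.*

*Proof.* Let $|X|=1$ and $Y=X-e$. Since $H_t-2c_1|\cdot|$ is convex for some $c_1>0$, we have $H_t(X)-p\cdot X\ge c_1|Y|^2$. The difference $H_{t+\Delta}(X)-(p+Z+se)\cdot X$ is therefore at least $c_1|Y|^2-\varepsilon|Y|-O(\varepsilon^2)$. This is nonnegative when $|Y|\ge C_1\varepsilon$ with $C_1$ large.

Otherwise, Taylor's formula shows that the difference equals
$$\tfrac12A[Y]-Z\cdot Y+\Delta\,\partial_tH_t(e)-s+O(\varepsilon^3).$$
Now use $\frac12A[Y]-Z\cdot Y\ge-\frac12A^{-1}[Z]$. □

Consider the band $\mathcal A=\{1<|\omega|\le e^L\}$. Let $\mathcal K$ map $V$-valued functions to scalar ones by
$$\widehat{\mathcal KF}=(-i)^k|\omega|^{-k}\chi_{\mathcal A}\,\theta^k\cdot\hat F.$$
Then $\mathcal K\nabla^kv$ is the Fourier projection of $v$ onto $\mathcal A$. Put $\zeta=(c_nT)^{-1/2}\mathcal K^*W$. Fix a $T^{-3}$-net $\mathcal E$ of the unit sphere of $V$ with at most $T^C$ points.

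**Definition 3.2.** *Let $B$ be a ball of radius $2R$. A field $\tilde\zeta\in C(\bar B;V)$ is* tame *if for each $e\in\mathcal E$, with $p=\nabla H_t(e)$, there is $z\in L^\infty(B;V)$ such that*
$$|z-p|\le T^{-1/3},\qquad z\cdot X\le H_{t+\Delta}(X)\quad\text{for all }X\in V,\tag{3.3}$$
*and, for all $\phi\in C_c^\infty(B)$ and all smooth $v$,*
$$\Big|\int\phi\,(z-p-\tilde\zeta)\cdot\nabla^kv\Big|\le\int|\nabla\phi|\,|\nabla^kv|.\tag{3.4}$$

By weak-$*$ compactness, the tame fields form a closed set.

**Lemma 3.3.** *On each ball of radius $2R$, the field $\zeta$ is tame with probability at least $1/2$.*

*Proof.* For a stationary field write $\|X\|=(\mathbb E|X(0)|^2)^{1/2}$. Fix $e\in\mathcal E$, and let $p,A$ be as in Lemma 3.1.

*(a) A field orthogonal to $e$.* Put $a(\theta)=A\theta^k/A[\theta^k]$. Then
$$a\perp e,\qquad a\cdot\theta^k=1,\qquad A^{-1}[a]=1/A[\theta^k],\qquad|a|^2\le C/d_e.$$
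By Lemma 2.4, $\int|a|^{5/2}d\theta\le C$. Let $Z_1$ arise from $W$ by the multiplier $(c_nT)^{-1/2}i^ka(\theta)|\omega|^{-k}\chi_{\mathcal A}$. Its covariance at a point is $(L/T)\int a\otimes a\,d\theta$. Therefore
$$\varphi:=\tfrac12A^{-1}[Z_1]-\tfrac LT\,\mathcal I(A)$$
is a centred field in the second Wiener chaos. We have $\|Z_1\|\le C\sqrt\Delta$ and $\|\varphi\|\le C\Delta$.

*(b) Degenerate frequencies.* Let $\tau=T^{-1/4}$ and
$$\mathcal B=\{|\omega|\le\tau\}\cup\{d_e(\theta)\le\tau^2\}.$$
Let $\varphi_0$ be the part of $\varphi$ with spectrum in $\mathcal B$. We claim that
$$\|\varphi_0\|\le C\Delta\tau^{1/10}.\tag{3.5}$$
If $d_e(\theta)\le\tau^2$ and $d_e(\theta_0)\le\tau^2$, then $\theta^k$ and $\theta_0^k$ lie within $2\tau$ of $\pm e$. Hence $|\theta\cdot\theta_0|^2\ge|\theta\cdot\theta_0|^k\ge1-8\tau^2$. So there is a unit vector $\nu$ with $|\omega\cdot\nu|\le3\tau\max(1,|\omega|)$ on $\mathcal B$.

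Wick's formula gives
$$\|\varphi_0\|^2\le C\iint_{\omega+\omega'\in\mathcal B}\varrho(\omega)\varrho(\omega')\,d\omega\,d\omega',\qquad\varrho=T^{-1}|a|^2|\omega|^{-n}\chi_{\mathcal A}.$$
By symmetry we may restrict to $|\omega|\ge|\omega'|$. For fixed $\omega'$ and $|\omega|$, the number $\theta\cdot\nu$ is then confined to an interval of length $12\tau$. Such $\theta$ form a set of measure at most $C\tau$. By Hölder's inequality, the integral of $|a|^2$ over this set is at most $C\tau^{1/5}$. Integration in the remaining variables proves (3.5).

*(c) Cancelling the remaining fluctuation.* Let $Z_2$ arise from $\varphi$ by the multiplier $(e\cdot\theta^k)a(\theta)\chi_{\mathcal B^c}$. Then $Z_2\perp e$ and $\|Z_2\|\le C\Delta/\tau$. Define
$$z=p+Z_1+Z_2-(\varphi-\varphi_0)e.$$
The field $z-p-\zeta$ is the sum of $Z_1-\zeta$ and $Z_2-(\varphi-\varphi_0)e$. The multipliers of both summands are orthogonal to $\theta^k$. Lemma A.2 provides potentials $\Psi,\Psi'$ for them, with $\|\Psi\|\le C\sqrt\Delta$ and $\|\Psi'\|\le C\Delta\tau^{-2}$.

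All these fields have spectrum in $\{|\omega|\le2e^L\}$. Apply Lemma A.1 with $q=2L$. Outside an event of probability $CT^Ce^{-2L}$, the following bounds hold on the ball for every $e\in\mathcal E$, where $\lesssim$ hides a power of $\log T$:
$$|Z_1|+|\Psi|+|\Psi'|\lesssim T^{-1/2},\quad|Z_2|\lesssim T^{-3/4},\quad|\varphi|\lesssim T^{-1},\quad|\varphi_0|\lesssim T^{-1-1/40}.$$
They give (3.4) and the first part of (3.3). With $Z=Z_1+Z_2$ and $s=\varphi_0-\varphi$, they also give
$$s+\tfrac12A^{-1}[Z]=\tfrac LT\,\mathcal I(A)+o(\Delta),\qquad(|Z|^2+|s|+\Delta)^{3/2}=o(\Delta).$$
By (3.1), Lemma 3.1 applies and proves the second part of (3.3). □

Let $\phi_1$ be a smooth even probability density with compact support in the open unit ball, and let $\phi_r=r^{-n}\phi_1(\cdot/r)$.

**Theorem 3.4.** *Fix $t\in[0,1-\Delta]$. With probability at least $1-e^{-cT}$, every $v\in C_c^\infty(B(0,e^{tT+5L}))$ satisfies*
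$$\int\zeta\cdot\nabla^kv\le\int H_{t+\Delta}(\nabla^kv)-\int H_t\big(\nabla^k(\phi_R*v)\big)+CT^{-3}\int|\nabla^kv|.$$

*Proof. (a) Splitting the noise.* Cover $B(0,e^{tT+5L}+R)$ by at most $Ce^{n(tT+5L)}$ balls of radius $R$. Apply Lemma 3.3 and (A2), with $\lambda^2=(2nt+\eta)T$, on each doubled ball. With probability at least $1-e^{-cT}$, each doubled ball carries a decomposition
$$\zeta=\tilde\zeta+\mathcal K^*g,\qquad\tilde\zeta\text{ tame},\qquad\|g\|_2\le\sqrt{(2nt+\eta)/c_n}.\tag{3.6}$$
The rest of the proof is deterministic. Fix $y$ in one of the balls of radius $R$, and write
$$\phi=\phi_R(\cdot-y),\quad\mu=|\nabla^kv|\,dx,\quad m=R^{-n}\mu(B(y,2R)),\quad P=\int\phi\,\nabla^kv.$$
We show that
$$\int\phi\,\zeta\cdot\nabla^kv+H_t(P)\le\int\phi\,H_{t+\Delta}(\nabla^kv)+CT^{-3}m.\tag{3.7}$$
For all other $y$ this is trivial, so integration over $y\in\mathbb R^n$ gives the theorem.

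*(b) Isolating concentrations.* This step is in the spirit of concentration-compactness [Lio85]. Call $x\in B(y,R)$ *heavy* if $\mu(B(x,T^{10}))>T^{-10}\mu(B(y,2R))$. Put $\gamma=\log^{-4}T$. Every heavy $x$ has a radius $r\in[T^{10},\sqrt R]$ with
$$\mu(B(x,5r))\le(1+\gamma)\mu(B(x,r)).$$
Otherwise the mass would grow inside $B(y,2R)$ by a factor $(1+\gamma)^{c\ell}>T^{10}$.

Vitali's lemma selects from these balls finitely many disjoint $B_i=B(x_i,r_i)$ such that the $5B_i$ cover all heavy points. Put
$$U=\bigcup_iB_i,\qquad m_U=\sum_i\phi(x_i)\mu(B_i).$$
On $5B_i$ we have $|\phi-\phi(x_i)|\le CR^{-n-1/2}$, and $\sum_i\mu(5B_i)\le2R^nm$. So exchanging $\phi$ and $\phi(x_i)$ in the integrals below costs $O(R^{-1/2}m)$ in total.

Let $v_i=v_{B_i}$ as in (2.3). Since $\int\nabla^kv_i=0$,
$$\|\nabla^kv_i-\chi_{B_i}\nabla^kv\|_1+\Big|\int_{B_i}\nabla^kv\Big|\le C\gamma\,\mu(B_i).\tag{3.8}$$

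*(c) The tame part.* Choose $e\in\mathcal E$ with $\big|P-|P|e\big|\le T^{-3}|P|$. Then $H_t(P)\le p\cdot P+CT^{-3}m$. By (3.4),
$$\int\phi\,\tilde\zeta\cdot\nabla^kv+H_t(P)\le\int\phi\,z\cdot\nabla^kv+CT^{-3}m.$$
Outside $U$ we use the second part of (3.3). On $U$ we write $z=p+(z-p)$ and use (3.8) and the first part of (3.3). This gives
$$\int\phi\,\tilde\zeta\cdot\nabla^kv+H_t(P)\le\int_{U^c}\phi\,H_{t+\Delta}(\nabla^kv)+C\gamma\,m_U+CT^{-3}m.\tag{3.9}$$

*(d) The exceptional part.* Write
$$\phi\,\nabla^kv=\sum_i\phi(x_i)\nabla^kv_i+F_1+F_2,$$
where $F_2$ is the restriction of $\phi\nabla^kv$ to the complement of $\bigcup5B_i$. By (3.8) and the choice of the radii, $\|F_1\|_1\le C\gamma m_U+CR^{-1/2}m$.

The symbol of $\mathcal K^*\mathcal K$ is $|\omega|^{-n}\chi_{\mathcal A}\,\theta^k\otimes\theta^k$. It has $L^1$-norm at most $CL$ and total variation at most $C$, so its kernel is bounded by $C\min(L,1/|x|)$. Hence $\|\mathcal KF_1\|_2\le C\sqrt L\,\|F_1\|_1$.

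The function $F_2$ vanishes at heavy points. Splitting the kernel at $|x|=T^{10}$ therefore gives
$$\|\mathcal KF_2\|_2^2\le C(L+1)T^{-10}m^2.$$
Finally, $\|\mathcal K\nabla^kv_i\|_2\le\|v_i\|_2$. By (3.6), (3.2) at time $t+\Delta$, and (3.8),
$$\|g\|_2\|v_i\|_2\le\int_{B_i}H_{t+\Delta}(\nabla^kv)-(\eta-C\gamma)\mu(B_i).$$
Together these bounds give
$$\int\phi\,\mathcal K^*g\cdot\nabla^kv\le\int_U\phi\,H_{t+\Delta}(\nabla^kv)-(\eta-C\gamma\sqrt L)\,m_U+CT^{-3}m.\tag{3.10}$$
Since $\gamma\sqrt L\to0$, adding (3.9) and (3.10) proves (3.7). □

*Proof of the upper bound in Theorem 2.3.*

*(a) Localization.* Let $\int N(\nabla^ku)\le1$. Among the $M$ balls $B=B(0,2^in)$, $0\le i<M$, one satisfies $\int_{2B\setminus B}|\nabla^ku|\le C/M$. For this ball, $\int N(\nabla^ku_B)\le1+C/M$.

On $\Omega$, the difference $u-u_B$ is a polynomial of degree less than $k$, with bounded $L^2(\Omega)$-norm by Lemma 2.5. These polynomials form a space of fixed dimension. Hence
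$$\mathbb E\|\xi_h\|_{G^k(\mathbb R^n)}\le(1+C/M)\,\mathbb E\sup_{u\in\mathcal U}\langle\xi_h,u\rangle+C,$$
where $C$ does not depend on $M$, and $\mathcal U$ consists of the $u\in C_c^\infty(B(0,2^Mn))$ with $\int N(\nabla^ku)\le1$.

*(b) Extreme frequencies.* Choose a real even Schwartz function $\psi$ with $0\le\hat\psi\le1$, $\hat\psi=1$ near $0$, and $\hat\psi=0$ outside the unit ball. Let $\psi_r=r^{-n}\psi(\cdot/r)$. For $u\in\mathcal U$, Taylor's formula gives $\|u-\psi_{h/T}*u\|_1\le C(h/T)^k$, while $\mathbb E\|\xi_h\|_\infty\le Ch^{-k}\sqrt T$.

Moreover $|\hat u|\le C|\omega|^{-k}$ and $\mathbb E|\hat\xi_h(\omega)|\le1$, so the frequencies $|\omega|\le1$ contribute $O(1)$. Up to an error $O(1)$, we may thus replace $u$ by $\Pi u$, where $\Pi$ has the multiplier $\chi_{\{|\omega|>1\}}\hat\psi(h\omega/T)$.

*(c) Gaps between the bands.* For $s=0,\dots,M$, let $\Pi_s$ be the Fourier projection onto the union of the bands
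$$a_j<\log|\omega|\le a_j+L,\qquad a_j=-s\ell+j(L+\ell),\quad0\le j<J.$$
Each frequency with $0<\log|\omega|\le T+\log T$ lies in exactly $M$ of these unions. So the multiplier of $M^{-1}\sum_s\Pi_s$ dominates that of $\Pi$. The pixel projection is a contraction, and (A3) gives
$$\mathbb E\sup_{\mathcal U}\langle\xi_h,\Pi u\rangle\le\frac1M\sum_{s=0}^M\mathbb E\sup_{\mathcal U}\langle W,\Pi_su\rangle.\tag{3.11}$$

*(d) Summation over the bands.* Fix $s$. Put $u_J=u$ and $u_j=\phi_{Re^{-a_j}}*u_{j+1}$. An $L^2$-isometric dilation turns the $j$-th band into $\mathcal A$. It preserves the law of $W$ and all integrals $\int H_t(\nabla^k\cdot)$.

After this dilation, $u_{j+1}$ is supported in $B(0,e^{j\Delta T+5L})$. It is the convolution of $u$ with a probability measure supported in $B(0,2e^{-L}/R)$. By Lemma A.1 with $q=2T$, we have $|\nabla\zeta|\le CTe^L$ on $B(0,e^{T+6L})$, except with probability $e^{-2T}$. Consequently
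$$\Big|\int\zeta\cdot\nabla^k(u-u_{j+1})\Big|\le CT/R.$$
Apply Theorem 3.4 to $u_{j+1}$ with $t=j\Delta$, undo the dilation, and sum over $j$. The sum telescopes. With probability tending to one,
$$(c_nT)^{-1/2}\langle W,\Pi_su\rangle\le\int H_1(\nabla^ku)+CT^{-2}\qquad\text{for all }u\in\mathcal U.$$
The suprema in (3.11) have bounded variance, so the bound passes to their expectations. Letting $T\to\infty$ and then $M\to\infty$, we obtain
$$\limsup_{h\to0}\frac{\mathbb E\|\xi_h\|_{G^k(\mathbb R^n)}}{\sqrt{c_nT}}\le\max_{X\ne0}\frac{H_1(X)}{N(X)}.$$
The right side can be made arbitrarily close to $\kappa(N)$. □

## 4. The Lower Bound

Put
$$\kappa_0:=\liminf_{h\to0}\frac{\mathbb E\|\xi_h\|_{G^k(\Omega)}}{\sqrt{c_nT}},$$
which is finite by Section 3. We construct barriers showing that $\kappa(N)\le\kappa_0$. Building test functions scale by scale goes back to Ajtai, Komlós & Tusnády [AjtKomTus84]. The link between controlled martingales and curvature flows is known from Soner & Touzi [SonTou03].

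Let $\mathbf B$ be a cylindrical Brownian motion on $\{\psi\in L^2(d\theta):\psi(-\theta)=(-1)^k\psi(\theta)\}$.

**Definition 4.1.** *A* control *on $[t,1]$ is a square integrable process $b$ with values in the even functions of $L^2(d\theta)$, predictable for the increments of $\mathbf B$ after time $t$. We put*
$$Z(b)=\int_t^1\langle b_s\theta^k,d\mathbf B_s\rangle\in V,\qquad\Gamma(b)=\mathbb E\int_t^1\!\!\int b_s\,d\theta\,ds.$$
*A control is* elementary *if it equals $f(Y)\chi_{(s,s']}\,\beta$. Here $t<s<s'<1$, $\beta\in L^2(d\theta)$ is even, and $f$ is smooth and bounded with bounded derivatives. The vector $Y$ consists of finitely many increments $\langle\psi,\mathbf B_{r'}-\mathbf B_r\rangle$ with $t<r<r'<s$.*

Finite sums of elementary controls are dense. Both $\Gamma$ and $Z$, the latter as a map into $L^2(\mathbb P)$, are linear and continuous.

**Lemma 4.2.** *Let $0\le t<1$ and $v\in C_c^\infty(\mathbb R^n)$. Let $b^x=\sum_i\chi_i(x)b_i$ be a finite sum with $\chi_i\in C_c^\infty(\mathbb R^n)$ and elementary controls $b_i$ on $[t,1]$. Then*
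$$\sqrt{2nt/c_n}\,\|v\|_2+\int\Gamma(b^x)\,dx\le\kappa_0\int\mathbb E\,N\big(\nabla^kv(x)+Z(b^x)\big)\,dx.\tag{4.1}$$

*Proof.* The inequality is invariant under translations and under $v\mapsto\lambda^kv(\lambda\,\cdot)$, $\chi_i\mapsto\lambda^n\chi_i(\lambda\,\cdot)$. So we may assume that all supports lie in $\Omega$. Write $b_i=f_i(Y_i)\chi_{(s_i,s_i']}\beta_i$. Choose $t'\in(t,1)$ smaller than all times occurring in the $b_i$.

*(a) The best cell.* Divide $\Omega$ into $m^n$ cubes with lower corners $y$, where $m=\lfloor e^{tT}\rfloor$. Put $v_y=m^kv(m(\cdot-y))$. The variables $\langle W,v_y\rangle$ are independent Gaussians of variance $\|v\|_2^2$.

Let $W'$ be the part of $W$ with $|\omega|\le e^{t'T}$, and let $y_*$ maximize $\langle W',v_y\rangle$. The variances of $\langle W-W',v_y\rangle$ and $\langle W-\xi_h,v_y\rangle$ are $O(e^{-cT})$, so the expected maxima of their moduli tend to zero. The asymptotics of the maximum of independent Gaussians now give
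$$\mathbb E\langle\xi_h,v_{y_*}\rangle=\sqrt{2ntT}\,\|v\|_2+o(\sqrt T).\tag{4.2}$$

*(b) The finer scales.* To an increment $\langle\psi,\mathbf B_{r'}-\mathbf B_r\rangle$ associate the field that arises from $W$ by the multiplier
$$(c_nT)^{-1/2}i^k\psi(\theta)|\omega|^{-k}\chi_{\{rT<\log|\omega|\le r'T\}}.$$
At each point, these fields have the same joint law as the increments. This turns $Y_i$ into a field $Y_i(x)$.

Let $U_i$ have the multiplier $(c_nT)^{-1/2}\beta_i(\theta)|\omega|^{-n}$ on the band $s_iT<\log|\omega|\le s_i'T$. Then $\nabla^kU_i$ is the field associated with $\langle\beta_i\theta^k,\mathbf B_{s_i'}-\mathbf B_{s_i}\rangle$. All these fields are independent of $y_*$. Define
$$u(x)=v_{y_*}(x)+\sum_im^n\chi_i\big(m(x-y_*)\big)f_i(Y_i(x))\,U_i(x),$$
a random element of $C_c^\infty(\Omega)$.

For $1\le j\le k$, the derivatives of order $j$ of $\chi_i(m(x-y))f_i(Y_i(x))$ are $O(e^{j(s_i-c)T})$ in $L^4(\mathbb P)$. The field $\nabla^{k-j}U_i$ is $O(e^{-js_iT})$ in $L^4(\mathbb P)$. So in the Leibniz formula, only the terms with all $k$ derivatives on $U_i$ survive in the limit. Conditioning on $y_*$, we see that $\int N(\nabla^ku)$ is bounded in $L^2(\mathbb P)$, and that its expectation tends to the integral on the right of (4.1).

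*(c) The pairing with the noise.* The coefficient of $U_i$ depends only on frequencies below the band of $U_i$. Split $\xi_h(x)$ into the contribution of $W$ in that band and the rest. The rest contributes zero to the expectation, because $U_i$ is centred and independent of both the rest and the coefficient. The $i$-th term therefore contributes
$$\int\mathbb E\big[m^n\chi_i(m(x-y_*))\big]\ \mathbb Ef_i(Y_i)\ \mathbb E[\xi_h(x)U_i(x)]\,dx$$
to $\mathbb E\langle\xi_h,u\rangle$.

The last factor is an average of the convolution kernel of $U_i$ over points within distance $\sqrt n\,h$ of the origin. This kernel equals $\sqrt{c_nT}(s_i'-s_i)\int\beta_i\,d\theta$ at the origin, and its gradient is $O(e^{s_i'T})=o(1/h)$. Together with (4.2), this shows that $\mathbb E\langle\xi_h,u\rangle/\sqrt{c_nT}$ tends to the left side of (4.1).

Finally, Remark 2.7 and the Cauchy–Schwarz inequality give
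$$\mathbb E\langle\xi_h,u\rangle\le\mathbb E\|\xi_h\|_{G^k(\Omega)}\ \mathbb E\!\int N(\nabla^ku)+O(1).$$
Divide by $\sqrt{c_nT}$ and take the lower limit. □

Define the value function
$$F_t(X):=\inf\big\{\kappa_0\,\mathbb E\,N(X+Z(b))-\Gamma(b):\ b\text{ a control on }[t,1]\big\}.$$

**Lemma 4.3.** *The $F_t$ are seminorms. They are nondecreasing in $t$, satisfy (2.2), and $F_1=\kappa_0N$. Let $\beta$ be bounded and even, and let $Z_\beta$ be a centred Gaussian with covariance $\int\beta^2\theta^k\otimes\theta^k\,d\theta$. Then, for $0<s\le1-t$,*
$$F_t(X)\le\mathbb E\,F_{t+s}(X+\sqrt s\,Z_\beta)-s\int\beta\,d\theta.\tag{4.3}$$

*Proof.* Lemma 4.2 with $t=0$ and $v=0$ gives, by density, $\Gamma(b)\le\kappa_0\mathbb EN(Z(b))$ for every control. Hence $F_t(0)=0$, $F_t$ is finite, and $|F_t(X)-F_t(X')|\le\kappa_0N(X-X')$.

Convexity and positive homogeneity follow from the linearity of $Z$ and $\Gamma$. Replacing $\mathbf B$ by $-\mathbf B$ shows that $F_t$ is even. Extending controls by zero shows monotonicity in $t$. The value of $F_1$ is immediate.

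For (2.2) with $t<1$, take a fine partition of unity $(\chi_i)$ on the support of $v$, and points $x_i\in\operatorname{supp}\chi_i$. Choose sums of elementary controls $b_i$ that are almost optimal for $\nabla^kv(x_i)$. Then
$$\nabla^kv+Z(b^x)=\sum_i\chi_i\big(\nabla^kv+Z(b_i)\big).$$
Apply (4.1) and the triangle inequality, and let the mesh and the optimality errors tend to zero. This gives (2.2). The case $t=1$ follows by monotonicity.

For (4.3), use the control $\beta$ on $(t,t+s]$. If the tensor reached lies in a fixed large ball, continue with an almost optimal control for the nearest point of a fine finite net. Otherwise continue with zero. The Lipschitz bound makes the total error arbitrarily small. □

*Proof of the lower bound in Theorem 2.3.* We smooth $F$, as is customary for Bellman inequalities [Kry00], but in a way that keeps homogeneity. Let $\varrho(s,Y)$ be a smooth probability density with compact support in $(0,1)\times V$, even in $Y$. For small $\varepsilon>0$ and $r>0$ put
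$$E_t(X,r)=\iint F_{(1-\varepsilon)t+\varepsilon s}(X+rY)\,\varrho(s,Y)\,ds\,dY.$$
This function is smooth and even in $X$. It is convex and positively homogeneous in $(X,r)$, and nondecreasing in $r$ and $t$. By Jensen's inequality and the Lipschitz bound for $F$,
$$F_{(1-\varepsilon)t}(X)\le E_t(X,r)\le\kappa_0N(X)+Cr,\qquad\partial_r^2E_t\le C/r.\tag{4.4}$$
Averaging (4.3) and letting the time step tend to zero gives
$$\partial_tE\ge(1-\varepsilon)\int\Big(\beta-\tfrac12\beta^2D_X^2E[\theta^k]\Big)d\theta.$$
Take $\beta=1/(D_X^2E[\theta^k]+\iota)$ and let $\iota\downarrow0$. Then
$$\partial_tE\ge(1-\varepsilon)\,\mathcal I(D_X^2E).\tag{4.5}$$

Fix $\eta>0$ and define the smooth norms
$$H_t(X)=(1+\eta)\big(E_t(X,\varepsilon|X|)+\eta(1+t)|X|\big).$$
Let $|e|=1$, and evaluate the derivatives of $E$ at $(e,\varepsilon)$. The chain rule and $\partial_rE\ge0$ give, for $Y\in V$,
$$D^2H_t(e)[Y]\ge D^2_{(X,r)}E\big[(Y,\varepsilon\,e\cdot Y)\big]+\eta\big(|Y|^2-(e\cdot Y)^2\big).$$
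In particular, $A:=D^2H_t(e)$ is positive definite on $e^\perp$, and $A[\theta^k]\ge\eta\,d_e(\theta)$. The triangle inequality for the semidefinite form $D^2_{(X,r)}E$, together with (4.4), yields
$$\sqrt{D_X^2E[\theta^k]}\le\sqrt{A[\theta^k]}+C\sqrt\varepsilon.$$
Where $d_e\ge\sqrt\varepsilon$, it follows that $D_X^2E[\theta^k]\le(1+C\eta^{-1/2}\varepsilon^{1/4})^2A[\theta^k]$. By Lemma 2.4, the other directions contribute at most $C\eta^{-1}\varepsilon^{1/8}$ to $\mathcal I(A)$.

By (4.5), for $\varepsilon$ small in terms of $\eta$,
$$\mathcal I(A)\le(1+\eta)\partial_tE+\eta\le\partial_tH_t(e).$$
This is (2.1). Condition (2.2) follows from (4.4) and Lemma 4.3 once $(1+\eta)\sqrt{1-\varepsilon}\ge1$. So $H$ is a barrier, and
$$H_1\le(1+\eta)\big(\kappa_0N+(C\varepsilon+2\eta)|\cdot|\big).$$
Letting $\varepsilon\to0$ and then $\eta\to0$ gives $\kappa(N)\le\kappa_0$. □

**Remark 4.4.** The construction of the barrier used only (4.1). Hence $\kappa(N)$ is also the least constant for which (4.1) always holds. Every barrier certifies an upper bound for $\kappa(N)$, and every triple $(t,v,b^x)$ certifies a lower bound.

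## 5. Analytical Examples

**Example 5.1 (The isotropic penalty).** *For $N=|\cdot|$,*
$$\frac1{1-\lambda_k}\le\kappa^2\le\frac{n-2}{n-3},\qquad\lambda_k:=\frac{k!}{n(n+2)\cdots(n+2k-2)}.$$
*In particular, $\kappa>1$ for every $k\ge2$, and $\kappa\to1$ as $k\to\infty$.*

*Proof.* The upper bound is Example 2.6. Let $g$ be a standard Gaussian vector in $\mathbb R^n$ and $|e|=1$. The component of $e\cdot g^{\otimes k}$ in the $k$-th Wiener chaos has variance $k!$. Dividing by $\mathbb E|g|^{2k}$ gives $\int(e\cdot\theta^k)^2d\theta\ge\lambda_k$. By Jensen's inequality, $\int d_e^{-1}d\theta\ge1/(1-\lambda_k)$.

For a barrier $H$, the function $r(t)=\max_{|e|=1}H_t(e)$ is Lipschitz. At a maximizer, $D^2H_t(e)\le r(t)(I-e\otimes e)$. So (2.1) implies $2rr'\ge1/(1-\lambda_k)$ almost everywhere. Integrate over $[0,1]$. □

By equivalence of norms, $\kappa(N)>0$ for every $N$. This completes the proof of Theorem 2.3.

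The constant compares the $G^k$-norm with its Hilbert space analogue. Since $\mathbb E|\hat\xi_h(\omega)|^2=\prod_i\operatorname{sinc}^2(h\omega_i/2)$, we have $\mathbb E\|\xi_h\|_{H^{-k}(\mathbb R^n)}^2=c_nT+O(1)$. By (A1), the quotient $\|\xi_h\|_{G^k}/\|\xi_h\|_{H^{-k}}$ therefore tends to $\kappa$ in probability. For $k=1$, $n=2$, the exponent $3/4$ makes the corresponding quotient diverge.

**Example 5.2 ($L^2$-$TV^k$ regularization).** *Let $n=2k\ge4$ and $0<\varepsilon<1$, let $u_\alpha$ minimize $\mathcal F$, and put*
$$\alpha_h=\kappa(N)\,\sigma h^k\sqrt{c_n\log(1/h)}.$$
*As $h\to0$, the probability that $u_\alpha=0$ tends to $1$ if $\alpha\ge(1+\varepsilon)\alpha_h$, and to $0$ if $\alpha\le(1-\varepsilon)\alpha_h$.*

*Proof.* By [PoeSch06, Corollary 4.4], $u_\alpha=0$ if and only if $\int u^\delta u\le\alpha\int N(D^ku)$ for all $u\in L^2(\mathbb R^n)$. By mollification and cutoff, this means $\|u^\delta\|_{G^k(\mathbb R^n)}\le\alpha$ (compare [PoeSch06, Example 3.9]). Apply Theorem 2.3 to $u^\delta=\sigma h^k\xi_h$. □

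**Example 5.3 (Linear primitives).** In [PoeSch06, Example 3.7], the field that realizes the $G^k$-norm on an interval depends linearly on the data. Bourgain & Brezis [BouBre03] showed that bounded solutions of $\nabla\cdot z=f\in L^n$ cannot be selected by a bounded linear map when $n\ge2$. In our setting, linear selections fail even on typical data.

*Let $n=2k\ge4$. Let $\mathcal L_h$ be any linear map from the pixel functions to $L^\infty(\Omega;V)$ with $\int\mathcal L_hf\cdot\nabla^ku=\int fu$ for all $u\in C_c^\infty(\Omega)$. Then, for small $h$,*
$$\mathbb E\|\mathcal L_h\xi_h\|_\infty\ge c\log(1/h),$$
*where $c>0$ depends only on $k$.*

*Proof.* We test with a multiplicative chaos [Kah85]. Let $U$ arise from $W$ by the multiplier $|\omega|^{-n}\chi_{\{1<|\omega|\le e^{T/2}\}}$. Put $Y_i=e_i\cdot\nabla^kU$, where $(e_i)$ is an orthonormal basis of $V$. Split the frequencies at $1/|x-x'|$ and use the total variation of the symbol on the high ones. This gives
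$$|\mathbb EY_i(x)Y_i(x')|\le C\big(1+\log_+(1/|x-x'|)\big).$$
Fix $\chi\in C_c^\infty(\Omega)$ with $\int\chi=1$, and define
$$\nu=\chi\sum_ie_i\exp\big(\gamma Y_i-\tfrac12\gamma^2\mathbb EY_i^2\big).$$
For a small fixed $\gamma>0$, the covariance bound implies $\mathbb E\|\nu\|_1^2\le C$.

The field $z=\mathcal L_h\xi_h$ is centred and jointly Gaussian with $U$. Therefore
$$\mathbb E\int z\cdot\nu=\gamma\,\mathbb E\int z\cdot\chi\nabla^kU.$$
The derivatives of $U$ of order less than $k$ have bounded variance, so $\mathbb E\|\chi\nabla^kU-\nabla^k(\chi U)\|_1^2\le C$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\xi_h,\chi U\rangle=\mathbb E\int z\cdot\nabla^k(\chi U)\le C\big(\mathbb E\|z\|_\infty^2\big)^{1/2}.$$
As in part (c) of the proof of Lemma 4.2, the left side equals $\frac12c_nT+o(1)$. The claim follows from (A1). □

**Remark 5.4.** We have no closed formula for $\kappa(N)$, and we do not know whether omitting (2.2) ever changes its value. The results do not cover non-Gaussian noise, or the norm $G^k_\diamond$ of [PoeSch06], which corresponds to free boundary conditions.

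## Appendix A. Gaussian Fields

We use the following standard facts (see [Bog98, LedTal91, Jan97]).

- **(A1)** If $\sup_{f\in\mathcal C}\langle W,f\rangle$ is almost surely finite, its variance is at most $\sup_{\mathcal C}\|f\|_2^2$. The $L^1(\mathbb P)$- and $L^2(\mathbb P)$-norms of a seminorm of a centred Gaussian vector are comparable, with absolute constants.
- **(A2)** Let a closed set have measure at least $1/2$ under a centred Gaussian measure on a separable Banach space. Then its sum with the Cameron–Martin ball of radius $\lambda$ has measure at least $1-e^{-\lambda^2/2}$.
- **(A3)** If the increments of one centred Gaussian process have variances no larger than those of another, then its expected supremum is no larger (Sudakov–Fernique).
- **(A4)** On the Wiener chaoses of order at most two, $\|\cdot\|_{L^q(\mathbb P)}\le Cq\|\cdot\|_{L^2(\mathbb P)}$ for $q\ge2$.

Multipliers act on stationary fields through the spectral representation, and they preserve each Wiener chaos. A field with bounded spectrum has a smooth version, which we always take. As before, $\|X\|^2=\mathbb E|X(0)|^2$.

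**Lemma A.1.** *Let $X$ be a stationary field in the chaoses of order one and two, with spectrum in $\{|\omega|\le\Lambda\}$. If $q\ge2n+\log(1+\Lambda r)$, then*
$$\mathbb P\Big(\sup_{B(y,r)}|X|>Cq\|X\|\Big)\le e^{-q}.$$

*Proof.* Rescale to $\Lambda=1$, so that $\|\nabla X\|\le\|X\|$. On a unit ball, the embedding $W^{1,2n}\subset L^\infty$, Jensen's inequality and (A4) give $\mathbb E\sup|X|^q\le(Cq\|X\|)^q$. Cover the ball by $Ce^{nq}$ unit balls and apply Markov's inequality. □

The last lemma is a higher order form of the skew-symmetric potential used in homogenization [JikKozOle94].

**Lemma A.2.** *Let $w$ be a $V$-valued field as in Lemma A.1, with spectrum in $\{\tau\le|\omega|\le\Lambda\}$. Suppose that $w$ arises from $W$, or from a scalar stationary field, by a multiplier orthogonal to $\theta^k$. Then there is a field $\Psi$ as in Lemma A.1, with $\|\Psi\|\le C\|w\|/\tau$, such that almost surely*
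$$\Big|\int\phi\,w\cdot\nabla^kv\Big|\le\int|\Psi|\,|\nabla\phi|\,|\nabla^kv|$$
*for all $\phi\in C_c^\infty(\mathbb R^n)$ and all smooth $v$.*

*Proof.* Identify $X\in V$ with the homogeneous polynomial $q(y)=X\cdot y^{\otimes k}$, and suppose that $q(\theta)=0$. With $y^\perp=y-(\theta\cdot y)\theta$, put
$$r(y)=(I-\theta\otimes\theta)\int_0^1\nabla q(y-sy^\perp)\,ds,\qquad(S_\theta q)(y)=q(y)\,\theta-(\theta\cdot y)\,r(y).$$
Then $y\cdot r(y)=q(y)$. Hence $\theta\cdot S_\theta q=q$ and $y\cdot S_\theta q=0$. The maps $S_\theta$, with values in $V^n$, are linear, uniformly bounded and odd in $\theta$.

Let $\Psi=(\Psi_1,\dots,\Psi_n)$ arise from $w$ by the multiplier $-i|\omega|^{-1}S_\theta$. Then $\|\Psi\|\le C\|w\|/\tau$, and the two identities become
$$\sum_j\partial_j\Psi_j=w,\qquad\sum_j\Psi_j\cdot\partial_j\nabla^kv=0.$$
Integration by parts gives $\int\phi\,w\cdot\nabla^kv=-\sum_j\int\partial_j\phi\;\Psi_j\cdot\nabla^kv$. □
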